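\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Primal-dual dynamics with Hessian-driven damping and variable mass: the exact range of strong convergence and the sharp effect of the mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the primal-dual system of Sun, Guo, He and Guo for linearly constrained convex minimization, which has mass $m(t)$, viscous damping $\alpha/t^q$, Hessian-driven damping, time scaling $t^s$ and Tikhonov coefficient $c/t^p$. Strong convergence to the minimal norm solution was known for $p<1-q$, under further restrictions on $q$, $s$ and $m$. We prove that the exact range is $0<p\le 1+q+s$. This holds for the primal trajectory in general, and for the multiplier when the constraint operator has closed range or the mass satisfies an explicit decay condition. In the whole range, with $c$ above an explicit constant at the endpoint, the primal-dual gap is $o(t^{-p})$, and we compute the limits of the feasibility violation and the objective residual multiplied by $t^p$. These limits do not depend on the mass. We also obtain pointwise rates for the velocity and the stationarity residual. The latter does depend on the mass: for $p\ge 2q+s$ it is $\mathcal O(t^{-p}+m(t)/t)$, and the term $m(t)/t$ cannot be improved.
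\end{abstract}

\section{Introduction}

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, $f:\mathcal X\to\mathbb R$ is convex and of class $\mathcal C^1$, $A:\mathcal X\to\mathcal Y$ is linear and bounded, and $b\in\mathcal Y$. We consider the problem
\begin{equation}\label{prob}
\min_{x\in\mathcal X} f(x)\quad\mbox{s.t.}\quad Ax=b .
\end{equation}
Its Lagrangian and, for $c,p>0$, its regularized Lagrangian are
\[
\cL(x,\lambda)=f(x)+\ip{\lambda}{Ax-b},\qquad
\cL_t(x,\lambda)=\cL(x,\lambda)+\frac{c}{2t^p}\big(\|x\|^2-\|\lambda\|^2\big).
\]

Dynamical systems for (\ref{prob}) that are of second order in $x$ and of first order in $\lambda$ go back to He et al.\ \cite{HHF}. Battahi et al.\ \cite{BCR} replaced $\cL$ by $\cL_t$ in such a system with constant damping, and obtained strong convergence to the saddle point of least norm. Zhu et al.\ \cite{ZHF} extended this to the slowly damped system
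\[
\left\{\begin{aligned}
&\ddot x+\frac{\alpha}{t^q}\dot x+t^s\nabla_x\cL_t(x,\lambda)=0,\\
&\dot\lambda-t^{q+s}\nabla_\lambda\cL_t(x+\theta t^q\dot x,\lambda)=0,
\end{aligned}\right.
\]
for $0<p<1-q$ and $p-q-1<s<1-3q$. Sun et al.\ \cite{SGHG} then added a variable mass and Hessian-driven damping:
\begin{equation}\label{dyn}
\left\{\begin{aligned}
&m(t)\ddot x+\frac{\alpha}{t^q}\dot x+\gamma\frac{d}{dt}\nabla_x\cL_t(x,\lambda)+t^s\nabla_x\cL_t(x,\lambda)=0,\\
&\dot\lambda-(\alpha-1)(t^{q+s}-\gamma qt^{q-1})\nabla_\lambda\cL_t(x+\theta(t)\dot x,\lambda)=0,
\end{aligned}\right.
\end{equation}
where $t\ge t_0>0$, $\alpha>1$, $0<q<1$, $s>0$, $\gamma>0$, $m(t)>0$ and
\[
\theta(t)=\frac{m(t)t^{2q+s}+\gamma t^q-2\gamma q\,m(t)t^{2q-1}-\gamma\dot m(t)t^{2q}}{(\alpha-1)(t^{q+s}-\gamma qt^{q-1})}.
\]
Their main result \cite[Theorem 3.1]{SGHG} requires Assumption \ref{A2} below together with
\begin{equation}\label{old}
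\frac{\gamma}{t^{q+s}}\le m(t)\le\frac{k_1}{t^q},\qquad p<1-q,\qquad 4q+s+p<2,\qquad 3q+s-p<1 .
\end{equation}
It states that the trajectory converges strongly to the minimal norm saddle point, that its squared distance to the saddle point of $\cL_t$ is $\mathcal O(\mathcal R(t))$, where
\begin{equation}\label{oldrate}
\mathcal R(t)=m(t)\,t^{\max\{q,\,p-q-s\}}\max\{t^{3q+s+p-2},\,t^{2q+s-p-1}\},
\end{equation}
and that the gap, the objective residual and the feasibility violation are $\mathcal O(\sqrt{\mathcal R(t)}+t^{-p})$. These last bounds are always slower than $t^{-(1-q)}$.

More recently, Ma et al.\ \cite{MLX} treated a slowly damped system with implicit Hessian damping and general coefficients. For power coefficients, their hypothesis $(H_0)$ again imposes $p<1-q$. Faster rates are known for systems of other kinds. Bo\c t and Nguyen \cite{BN} showed that Tikhonov regularization accelerates the decay of the residual of first-order monotone flows; see also \cite{BCNR}. Li and Xiao \cite{LX1,LX2} obtained strong convergence and little-$o$ rates for inertial systems with the critical coefficient $c/t^2$. In \cite{LX2}, where the damping is $\alpha/t$ and both equations carry a Hessian-driven term with coefficient proportional to $t$, they also proved a sharp $\mathcal O(t^{-2})$ bound for the stationarity residual.

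The last bound comes from pairing the time derivative of the monotone operator with the velocity. In (\ref{dyn}) the Hessian-driven term is in general too weak for this argument to close by itself. We first apply it to exponential averages of the residuals, and then use the Hessian-driven term to return to pointwise values. Our contributions are as follows.
\begin{enumerate}
\item[(i)] We replace the three restrictions on the exponents in (\ref{old}) by the single condition $p\le1+q+s$, and the bound $m(t)\le k_1t^{-q}$ by boundedness of $m$. The primal trajectory then converges strongly to the minimal norm solution. So does the multiplier if $A$ has closed range, in particular in finite dimensions, or if $m(t)^3t^{4q+s-\max\{p,q\}-2}\to0$. For $p>1+q+s$ the minimal norm solution is no longer selected.
\item[(ii)] We prove that the gap is $o(t^{-p})$ and that
\[
t^p(Ax(t)-b)\to c\lambda^*,\qquad t^p\big(f(x(t))-f(x^*)\big)\to-c\|\lambda^*\|^2,
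\]
where $(x^*,\lambda^*)$ is the minimal norm saddle point. This holds for every $p<1+q+s$, and for $p=1+q+s$ when $c$ is large enough.
\item[(iii)] We estimate the velocity and the stationarity residual $\nabla f(x(t))+A^*\lambda(t)$, for which \cite{SGHG} gives no rates. The mass determines the worst-case behavior of this residual. For example, if $m(t)=t^{-\mu}$ with $0\le\mu\le q+s$, and $2q+s\le p<1+q+s$, then it is $\mathcal O(t^{-p})$ for all problems if and only if $\mu\ge p-1$.
\end{enumerate}

Section 2 contains notation and three lemmas. Section 3 proves the convergence results. Section 4 gives two examples which show that the range of $p$ and the dependence on the mass are sharp.

\section{Preliminaries}

We assume that the set $\Omega$ of saddle points of $\cL$ is nonempty. It is closed and convex, and consists of the pairs with $\nabla f(x)+A^*\lambda=0$ and $Ax=b$. Its element of least norm $z^*=(x^*,\lambda^*)$ satisfies
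\begin{equation}\label{proj}
\ip{z^*}{\zeta-z^*}\ge0,\qquad\forall\zeta\in\Omega .
\end{equation}
Put $\epsilon(t)=ct^{-p}$. The unique saddle point $z_t=(x_t,\lambda_t)$ of $\cL_t$ is characterized by
\begin{equation}\label{kkt}
\nabla f(x_t)+A^*\lambda_t+\epsilon x_t=0,\qquad Ax_t-b=\epsilon\lambda_t .
\end{equation}
The following classical fact holds for every $p>0$; see \cite[Theorem 23.44]{BC} and \cite[Lemma 2.1]{MLX}.

\begin{lemma}\label{path}
We have $\|z_t\|\le\|z^*\|$ for all $t$, and $\|z_t-z^*\|\to0$ as $t\to+\infty$.
\end{lemma}

A \emph{global solution} of (\ref{dyn}) is a $\mathcal C^1$ map $z=(x,\lambda)$ on $[t_0,+\infty)$ such that $\dot x$ and $\nabla f(x(\cdot))$ are locally absolutely continuous and (\ref{dyn}) holds almost everywhere. The denominator of $\theta$ cancels in the second equation, so its zeros are harmless.

\begin{lemma}\label{comp}
Let $F$ and $\varphi>0$ be locally absolutely continuous on $[\tau_0,+\infty)$, let $\omega>0$ be continuous with $\int^{+\infty}\omega=+\infty$, and let $e\ge0$. If $\varphi'=o(\omega\varphi)$ and $F'+\omega F\le\omega e$ almost everywhere, then $\limsup F/\varphi\le\limsup e/\varphi$.
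\end{lemma}

\begin{proof}
If $l>\limsup e/\varphi$, then eventually $(F-l\varphi)'+\omega(F-l\varphi)\le0$. Hence $F\le l\varphi+C\exp(-\int_{\tau_0}^\tau\omega)$. The last term is $o(\varphi)$, because $\log\varphi=o(\int_{\tau_0}^\tau\omega)$.
\end{proof}

Given a continuous function $K>0$, the \emph{average} $\bar v$ of a continuous map $v$ is defined by
\begin{equation}\label{avg}
K\bar v'+\bar v=v,\qquad\bar v(\tau_0)=v(\tau_0).
\end{equation}
Thus $\bar v(\tau)$ is the integral of $v$ against a probability measure on $[\tau_0,\tau]$ that does not depend on $v$. The next lemma is a differential form of the positivity property behind the multipliers of Zames and Falb \cite{ZF}. Time scaling combined with averaging is used for a different purpose in \cite{ABN}.

\begin{lemma}\label{aver}
Let $x$ be a $\mathcal C^1$ curve in $\mathcal X$ and let $\xi=\overline{\nabla f(x)}$. There is a $\mathcal C^1$ function $D\ge0$ such that
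\begin{equation}\label{sub}
f(v)\ge f(x)+\ip{\xi}{v-x}-D\quad\forall v\in\mathcal X,\qquad\mbox{and}\qquad D'+\frac DK=K\ip{\xi'}{x'} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell$ be the average of $f(x)-\ip{\nabla f(x)}{x}$, and let $D=f(x)-\ell-\ip\xi x$. Averaging the gradient inequality gives $f(v)\ge\ell+\ip\xi v$. This is the inequality in (\ref{sub}), and $v=x$ gives $D\ge0$. By (\ref{avg}), $K(\ell'+\ip{\xi'}{x})=D$. Therefore $D'=\ip{\nabla f(x)-\xi}{x'}-D/K$, which is the stated identity.
\end{proof}

\section{Strong convergence and convergence rates of the trajectory}

In the rest of the paper, $m$ is twice differentiable and satisfies the two assumptions below. The first is weaker than the condition on $m$ in (\ref{old}) and allows a constant mass. The second is Assumption 3.2 of \cite{SGHG}.

\begin{assumption}\label{A1}
There are $k_0,k_1>0$ with $k_0t^{-q-s}\le m(t)\le k_1$ for all large $t$.
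\end{assumption}

\begin{assumption}\label{A2}
There is $k_2>0$ with $t|\dot m(t)|\le k_2m(t)$ and $t^2|\ddot m(t)|\le k_2m(t)$ for all large $t$.
\end{assumption}

We begin with a change of time. Set
\[
P=1+q+s,\qquad\tau=\frac{t^P}{P}-\gamma t^q,\qquad\beta=\frac{d\tau}{dt}=t^{q+s}-\gamma qt^{q-1}.
\]
For large $t$ we regard all quantities as functions of $\tau$, and a prime denotes $d/d\tau$. Define
\[
\kappa=\alpha-1,\quad M=mt^q\beta,\quad\nu=\gamma t^q,\quad a=\alpha-\frac{d}{dt}(mt^q),\quad\rho=a-\kappa,\quad H=\theta\beta=\frac{M+\rho\nu}{\kappa}.
\]
Along a global solution, put
\[
g=\nabla f(x)+A^*\lambda+\epsilon x,\qquad r=Ax-b,\qquad w=t^q(m\dot x+\gamma g).
\]
The first equation of (\ref{dyn}) says that $\dot w=-a\dot x-\beta g$. Hence (\ref{dyn}) becomes
\begin{equation}\label{sys}
w=Mx'+\nu g,\qquad w'=-ax'-g,\qquad\lambda'=\kappa(r+Hr'-\epsilon\lambda).
\end{equation}
Written in the time $t$, this is a first-order system for $(x,\lambda,w)$ on $[t_0,+\infty)$. If $\nabla f$ is Lipschitz continuous, the Cauchy--Lipschitz theorem gives a unique global solution for any value of $(x,\lambda,w)$ prescribed at any time.

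All averages will be taken with
\[
K=\frac{H}{1-H_0'},\qquad\mbox{where } H_0=\frac{M+\nu}{\kappa},
\]
and with $\tau_0$ large. We also write $\pi=\epsilon'/\epsilon$. Differential relations are understood for almost every large $\tau$. The letter $C$ denotes a constant that may change from line to line, and $F_1\asymp F_2$ means that $F_1/F_2$ stays between two positive constants.

\begin{lemma}\label{coef}
As $\tau\to+\infty$, we have $\tau\sim t^P/P$ and the following.
\begin{enumerate}
\item[{\rm(i)}] $\nu\to+\infty$, $\nu=\mathcal O(M)$, and $K\sim H\asymp M\sim mt^{2q+s}=o(\tau)$.
\item[{\rm(ii)}] $F'=\mathcal O(F/\tau)$ for $F\in\{M,\nu,H,K,\epsilon\}$. Moreover, $\epsilon''=\mathcal O(\epsilon/\tau^2)$ and $\pi'=\mathcal O(\tau^{-2})$.
\item[{\rm(iii)}] $a\to\alpha$, $\rho\to1$, and $a'=\mathcal O(\tau^{-1-(1-q)/P})$.
\item[{\rm(iv)}] $(H/K)'=o(1/\tau)$ and $H'+H/K=1+o(H/\tau)$.
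\end{enumerate}
\end{lemma}

\begin{proof}
We have $t\beta\sim P\tau$ and $t\dot\beta=\mathcal O(\beta)$. So if $t\dot F$ and $t^2\ddot F$ are $\mathcal O(F)$, then $F'=\mathcal O(F/\tau)$ and $F''=\mathcal O(F/\tau^2)$. By Assumption \ref{A2} this applies to $M$, $\nu$, $H_0$ and $\epsilon$. The two assumptions give $a-\alpha=\mathcal O(t^{q-1})$, $\dot a=\mathcal O(t^{q-2})$, $\nu=\mathcal O(M)$ and $M/\tau=\mathcal O(t^{q-1})$. The remaining claims follow from $H-H_0=(a-\alpha)\nu/\kappa$ and $H/K=1-H_0'$.
\end{proof}

Our first energy is that of \cite{SGHG}, with the moving point $z_t$ replaced by an arbitrary fixed point $\zeta=(\zeta_1,\zeta_2)\in\mathcal X\times\mathcal Y$:
\[
\cE_\zeta=\frac{\|\kappa(x-\zeta_1)+w\|^2+\|\lambda-\zeta_2\|^2}{2\kappa}+\frac\rho2\|x-\zeta_1\|^2+H\big(\cL(x,\zeta_2)-\cL(\zeta)\big)+\frac{\epsilon H}{2}\|x\|^2 .
\]
It settles the endpoint $p=P$. The use of weak cluster points and (\ref{proj}) follows the approach of Cominetti et al.\ \cite{CPS} to first-order flows.

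\begin{proposition}\label{P1}
For every $p>0$ and every global solution of (\ref{dyn}),
\begin{equation}\label{Eineq}
\begin{aligned}
\cE_\zeta'\le{}&-\big(\cL(x,\zeta_2)-\cL(\zeta_1,\lambda)\big)+H'\big(\cL(x,\zeta_2)-\cL(\zeta)\big)-\frac{\rho}{\kappa^2H}\|w\|^2\\
&-\epsilon\ip{z}{z-\zeta}+\frac{a'}{2}\|x-\zeta_1\|^2+\frac{(\epsilon H)'}{2}\|x\|^2 .
\end{aligned}
\end{equation}
If $p=P$, then $\|z(t)-z^*\|\to0$ for every $c>0$.
\end{proposition}

\begin{proof}
By (\ref{sys}), $(\kappa x+w)'=-\rho x'-g$. Since $M+\rho\nu=\kappa H$, we get
\[
\Big(\frac{\|\kappa(x-\zeta_1)+w\|^2}{2\kappa}+\frac\rho2\|x-\zeta_1\|^2\Big)'
=-\ip{g}{x-\zeta_1+Hx'}-\frac{\rho M\|x'\|^2+\nu\|g\|^2}{\kappa}+\frac{a'}2\|x-\zeta_1\|^2 .
\]
The derivative of the rest of $\cE_\zeta$ is
\[
\ip{\lambda-\zeta_2}{r+HAx'-\epsilon\lambda}+H\ip{\nabla f(x)+A^*\zeta_2+\epsilon x}{x'}+H'\big(\cL(x,\zeta_2)-\cL(\zeta)\big)+\frac{(\epsilon H)'}2\|x\|^2 .
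\]
In the sum, the terms of the form $H\ip{\cdot}{x'}$ cancel. By convexity,
\[
\ip{\nabla f(x)+A^*\lambda}{x-\zeta_1}-\ip{\lambda-\zeta_2}{r}\ge\cL(x,\zeta_2)-\cL(\zeta_1,\lambda).
\]
By the Cauchy--Schwarz inequality, $\|w\|^2\le(\kappa H/\rho)(\rho M\|x'\|^2+\nu\|g\|^2)$. This proves (\ref{Eineq}).

Now let $p=P$, so that $\tau\epsilon\to c/P$ and $\epsilon H\to0$. Write $\cE=\cE_{z^*}$ and $\Phi=\cL(x,\lambda^*)-\cL(z^*)\ge0$. Then
\[
C^{-1}\big(\|z-z^*\|^2+\|w\|^2+H\Phi\big)\le\cE\le C\big(\|z-z^*\|^2+\|w\|^2+H\Phi\big)+o(1).
\]
We have $\cL(x^*,\lambda)=\cL(z^*)$, $H'\to0$ and $H=o(\tau)$, while $a'$ and $(\epsilon H)'$ are $o(\epsilon)$. Thus (\ref{Eineq}) gives, for some $\sigma>0$,
\begin{equation}\label{Ecrit}
\cE'+\frac\sigma\tau\cE\le-\epsilon\ip{z^*}{z-z^*}+o(1/\tau).
\end{equation}
The right side is at most $\sigma\cE/(2\tau)+C/\tau$. By Lemma \ref{comp}, $\cE$ is bounded, and hence so are $z$, $w$ and $H\Phi$.

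Let $[v](\tau)$ be the mean of $v$ over $[\tau_0,\tau]$ with respect to the weight $\varsigma^{\sigma-1}d\varsigma$. Multiplying (\ref{Ecrit}) by $\tau^\sigma$ and integrating, we obtain
\begin{equation}\label{Emean}
\cE\le-\frac{c}{P\sigma}\ip{z^*}{[z]-z^*}+o(1).
\end{equation}
Fix any $\zeta$. Since $\cL(x,\zeta_2)-\cL(\zeta)=\Phi+\mathcal O(1)$, we have $\cE_\zeta=\mathcal O(H)=o(\tau)$, and (\ref{Eineq}) gives
\[
\cL(x,\zeta_2)-\cL(\zeta_1,\lambda)\le-\cE_\zeta'+o(1).
\]
An integration by parts shows that $[\cE_\zeta']\to0$. By Jensen's inequality,
\[
\limsup\big(\cL([x],\zeta_2)-\cL(\zeta_1,[\lambda])\big)\le0 .
\]
By weak lower semicontinuity, every weak cluster point $(x_\infty,\lambda_\infty)$ of the bounded curve $[z]$ satisfies $\cL(x_\infty,\zeta_2)\le\cL(\zeta_1,\lambda_\infty)$ for all $\zeta$. It therefore belongs to $\Omega$. Now (\ref{proj}) and (\ref{Emean}) yield $\cE\to0$.
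\end{proof}

Our second energy measures residuals. Let $\xi$ and $D$ be given by Lemma \ref{aver}, and put
\[
\hat x=\frac{\overline{\epsilon x}}{\epsilon},\qquad G=\bar g=\xi+A^*\bar\lambda+\epsilon\hat x,\qquad R=\frac{\lambda-\bar\lambda}{\kappa H},\qquad\phi=ax'+G,\qquad\psi=g-G=KG' .
\]
We use the scalar functions
\[
\mu_1=\frac MK,\qquad\mu_2=\frac{a\nu}{K},\qquad n=a-\mu_1,\qquad N=n+\mu_2,\qquad\Gamma=\mu_1N+a\mu_2 .
\]
They are bounded and their derivatives are $\mathcal O(1/\tau)$. Since $\mu_1\asymp1$ and $\mu_1\le\kappa H/K\to\alpha-1$, we also have $n\asymp N\asymp\Gamma\asymp1$.

Fix a reference point $z^\circ=(x^\circ,\lambda^\circ)$, which will be either $0$ or $z^*$, and set
\begin{gather*}
u=\mu_1\phi+\mu_2\psi=\frac{aw+(M-a\nu)G}{K},\qquad y=\frac{x-\hat x}{K}-\pi x^\circ,\\
j=ay+G+\frac un,\qquad h=\frac{r-\epsilon\bar\lambda-R}{\epsilon H}+\pi\lambda^\circ .
\end{gather*}
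Here $G$ and $R$ play the role of averaged primal and dual residuals, and $y$ that of an averaged velocity. The defects $j$ and $h$ would decay exponentially if the coefficients were constant. For constants $B,L\ge1$, let $\omega=\epsilon/(1+L\epsilon K)$ and
\[
\cV=\frac{\|G\|^2}{2a}+\frac{\|u\|^2}{2a\Gamma}+\frac DK+\frac{\kappa H}{2K}\|R\|^2+\frac{\epsilon K}{2}\|y\|^2+B\big(\omega K\|j\|^2+\epsilon H\|h\|^2\big).
\]
Finally, let
\begin{gather*}
\Delta=\frac{\|\phi\|^2}{K}+\frac{\nu\|\psi\|^2}{K^2}+\epsilon\|R\|^2,\qquad Z=\|\hat x-x^\circ\|+\|\bar\lambda-\lambda^\circ\|+\frac K\tau\|z^\circ\|,\\
S=\ip{x^\circ}{x-x^\circ}+\ip{\lambda^\circ}{\bar\lambda-\lambda^\circ}.
\end{gather*}
All our rates rest on the next estimate.

\begin{proposition}\label{P2}
Let $0<p\le P$ and $0<\chi<\min\{1/\alpha,\alpha-1\}$. There are $B,L\ge1$ and $c_1>0$, independent of $z^\circ$, such that along every global solution of (\ref{dyn}),
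\begin{equation}\label{Vineq}
\cV'+2\chi\omega\cV+c_1\Delta\le C\frac{\epsilon Z^2}{\tau^2}-\epsilon'S' .
\end{equation}
\end{proposition}

\begin{proof}
We have $\omega\le\min\{\epsilon,1/(LK)\}$ and $\omega'=\mathcal O(\omega/\tau)$. Moreover,
\begin{equation}\label{tw}
\frac1{\tau\omega}=\frac1{\tau\epsilon}+\frac{LK}{\tau}\asymp t^{p-P}+m(t)t^{q-1}.
\end{equation}
Since $p\le P$, every $o(1/\tau)$ term is therefore $o(\omega)$ and $o(\epsilon)$.

\emph{Step 1: equations for the auxiliary variables.} Differentiate $Ku=aw+(M-a\nu)G$ and use $w'=-(\phi+\psi)$, $G'=\psi/K$ and $\|w\|\le CK(\|u\|+\|G\|)$. This gives
\begin{equation}\label{eu}
Ku'=-a\phi-N\psi+\mathcal O(K/\tau)(\|u\|+\|G\|).
\end{equation}
By (\ref{avg}), $(\epsilon\hat x)'=\epsilon(x-\hat x)/K=\epsilon y+\epsilon'x^\circ$. Hence
\begin{equation}\label{eG}
G'=\xi'+A^*\bar\lambda'+\epsilon y+\epsilon'x^\circ,\qquad\hat x'=y-\pi(\hat x-x^\circ).
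\end{equation}
Differentiating $x=\hat x+Ky+K\pi x^\circ$, where $K'\to0$ and $(K\pi)'=\mathcal O(K/\tau^2)$, we find
\begin{equation}\label{ey}
Ky'+y=x'+\mathcal O(Z/\tau)+o(\|y\|).
\end{equation}
By (\ref{eu}), $Ku'+u=-n(ax'+g)+o(\|u\|+\|G\|)$. Together with (\ref{ey}), $KG'+G=g$ and $\|y\|\le C(\|j\|+\|u\|+\|G\|)$, this gives
\begin{equation}\label{ej}
Kj'+j=\mathcal O(Z/\tau)+o(\|j\|+\|u\|+\|G\|).
\end{equation}

On the dual side, $\bar\lambda'=\kappa(H/K)R$ and $\lambda=\bar\lambda+\kappa HR$. So $\lambda'/\kappa=HR'+(1+o(H/\tau))R$ by Lemma \ref{coef}(iv). Insert this and
\begin{equation}\label{rdef}
r=\epsilon\bar\lambda+R+\epsilon H(h-\pi\lambda^\circ)
\end{equation}
into the last equation of (\ref{sys}), and divide by $H$. The result is
\begin{equation}\label{er}
r'=R'+(\kappa+o(1))\epsilon R-\epsilon h+\epsilon'\lambda^\circ .
\end{equation}
On the other hand, differentiating (\ref{rdef}) gives
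\[
r'=R'+\kappa\frac HK\epsilon R+\epsilon'\bar\lambda+\epsilon Hh'+(\epsilon H)'h-(\epsilon H\pi)'\lambda^\circ .
\]
Comparing the two expressions and dividing by $\epsilon$, we obtain
\begin{equation}\label{eh}
Hh'+h=\mathcal O(Z/\tau)+o(\|h\|+\|R\|).
\end{equation}

\emph{Step 2: the first two terms of $\cV$.} Denote their sum by $Q$. By (\ref{eu}) and the definition of $\Gamma$,
\[
\ip{u}{Ku'}=-a\mu_1\|\phi\|^2-N\mu_2\|\psi\|^2-\Gamma\ip\phi\psi+\mathcal O(K/\tau)\|u\|(\|u\|+\|G\|).
\]
Since $\ip{G-\phi}{\psi}/(aK)=-\ip{x'}{G'}$, it follows that
\[
Q'=-\ip{G'}{x'}-\frac{a\mu_1\|\phi\|^2+N\mu_2\|\psi\|^2}{a\Gamma K}+\mathcal O(1/\tau)\|u\|(\|u\|+\|G\|)+o(1/\tau)\|G\|^2 .
\]
Put $\Delta_0=\|\phi\|^2/K+\nu\|\psi\|^2/K^2$. The fraction above is at least $\Delta_0/C$, and $\|u\|^2/K\le C\Delta_0$. Young's inequality absorbs the term $\mathcal O(1/\tau)\|u\|\|G\|$ at the cost of $\mathcal O(K/\tau^2)\|G\|^2=o(1/\tau)\|G\|^2$. Hence, for some $c_2>0$ independent of $B$ and $L$,
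\begin{equation}\label{eQ}
Q'\le-\ip{G'}{x'}-c_2\Big(\Delta_0+\frac{\|u\|^2}{K}\Big)+o(1/\tau)\|G\|^2 .
\end{equation}

\emph{Step 3: the next three terms.} From (\ref{sub}), (\ref{er}), (\ref{ey}) and Lemma \ref{coef},
\begin{align*}
\Big(\frac DK\Big)'&=\ip{\xi'}{x'}-(1+K')\frac{D}{K^2},\\
\Big(\frac{\kappa H}{2K}\|R\|^2\Big)'&=\ip{A^*\bar\lambda'}{x'}-\epsilon'\ip{\lambda^\circ}{\bar\lambda'}-(\kappa^2+o(1))\epsilon\|R\|^2+\mathcal O(\epsilon\|R\|\|h\|),\\
\Big(\frac{\epsilon K}{2}\|y\|^2\Big)'&=\epsilon\ip{y}{x'}-(1+o(1))\epsilon\|y\|^2+\mathcal O(\epsilon\|y\|Z/\tau).
\end{align*}
We add these to (\ref{eQ}). By (\ref{eG}), the inner products sum to $-\epsilon'S'$. Choose $\eta\in(0,1)$ with $(1-\eta)^2\min\{1/\alpha,\kappa\}>\chi$. The sum $\cV_0$ of the first five terms of $\cV$ then satisfies
\begin{equation}\label{V0}
\begin{aligned}
\cV_0'+\epsilon'S'\le{}&-c_2\Delta_0-\frac{c_2}{K}\|u\|^2-\frac{D}{2K^2}-(1-\eta)\epsilon\big(\kappa^2\|R\|^2+\|y\|^2\big)\\
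&+C_\eta\epsilon\|h\|^2+C\frac{\epsilon Z^2}{\tau^2}+o(1/\tau)\|G\|^2 .
\end{aligned}
\end{equation}
Since $\epsilon=\omega+L\omega\epsilon K$ and $ay=j-G-u/n$, we also have
\begin{equation}\label{ysplit}
\epsilon\|y\|^2\ge L\omega\epsilon K\|y\|^2+(1-\eta)\frac{\omega}{a^2}\|G\|^2-C_\eta\omega\big(\|j\|^2+\|u\|^2\big).
\end{equation}
We take the same constant $C_\eta\ge1$ in both inequalities. It does not depend on $B$, $L$ or $z^\circ$.

\emph{Step 4: the defects and the choice of constants.} By (\ref{ej}) and (\ref{eh}),
\begin{align*}
(\omega K\|j\|^2)'&\le-\omega\|j\|^2+C\epsilon Z^2/\tau^2+o(\omega)(\|u\|^2+\|G\|^2),\\
(\epsilon H\|h\|^2)'&\le-\epsilon\|h\|^2+C\epsilon Z^2/\tau^2+o(\epsilon)\|R\|^2 .
\end{align*}
Take $B=2C_\eta$. Combining these bounds with (\ref{V0}) and (\ref{ysplit}) gives
\begin{align*}
\cV'+\epsilon'S'\le{}&-\big((1-\eta)^2-o(1)\big)\frac{\omega}{a^2}\|G\|^2-\big(1-\eta-o(1)\big)\kappa^2\epsilon\|R\|^2-c_2\Delta_0+C\frac{\epsilon Z^2}{\tau^2}\\
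&-\Big(\frac{c_2}{K}-2C_\eta\omega\Big)\|u\|^2-\frac{D}{2K^2}-(1-\eta)L\omega\epsilon K\|y\|^2-C_\eta\big(\omega\|j\|^2+\epsilon\|h\|^2\big).
\end{align*}
By the choice of $\eta$, the terms in $G$ and $R$ dominate $2\chi\omega$ times the corresponding terms of $\cV$, and a positive multiple of $\epsilon\|R\|^2$ is left over. Since $1/K\ge L\omega$ and $H\sim K$, each term in the second line dominates $2\chi\omega$ times its counterpart in $\cV$ once $L$ is large enough. This proves (\ref{Vineq}).
\end{proof}

The rates will be proved under the condition
\begin{equation}\label{R}
0<p<P,\qquad\mbox{or}\qquad p=P\ \mbox{ and }\ c>P\max\Big\{\alpha,\frac1{\alpha-1}\Big\}.
\end{equation}
We fix $\chi$, $B$ and $L$ as in Proposition \ref{P2}, with $\chi>P/c$ if $p=P$. From now on $z^\circ=0$ unless stated otherwise, so that $S=0$. We write $W=\cV/(\epsilon\omega)$.

\begin{proposition}\label{P3}
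Suppose that (\ref{R}) holds. Then
\begin{equation}\label{track}
\|x-x_t\|^2+\|\bar\lambda-\lambda_t\|^2+\frac D\epsilon+\frac{\|\xi+A^*\bar\lambda+\epsilon x\|^2+\|r-\epsilon\bar\lambda\|^2}{\epsilon^2}\le CW .
\end{equation}
Moreover,
\begin{equation}\label{Vrate}
W=\mathcal O\Big(\frac1{\tau^2\omega^2}\Big),\qquad\mbox{that is,}\qquad\cV=\mathcal O\Big(\frac{1+\epsilon K}{\tau^2}\Big),
\end{equation}
with $o$ in place of $\mathcal O$ if $p=P$. In both cases $W\to0$.
\end{proposition}

\begin{proof}
Put
\[
e_1=\xi+A^*\bar\lambda+\epsilon x=G+\epsilon Ky,\qquad e_2=r-\epsilon\bar\lambda=R+\epsilon Hh .
\]
The definition of $\cV$ gives
\begin{equation}\label{e12}
\|e_1\|^2+\|e_2\|^2+\epsilon D+\epsilon^2\|x-\hat x\|^2\le C(1+\epsilon K)\cV\le C\epsilon^2W .
\end{equation}
By (\ref{sub}) and the gradient inequality at $x_t$, we have $\ip{\xi-\nabla f(x_t)}{x-x_t}\ge-D$. In view of (\ref{kkt}), this reads
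\[
\epsilon\big(\|x-x_t\|^2+\|\bar\lambda-\lambda_t\|^2\big)\le D+\ip{e_1}{x-x_t}-\ip{e_2}{\bar\lambda-\lambda_t}.
\]
Young's inequality and (\ref{e12}) now give (\ref{track}).

\textbf{Case I}: $p<P$. Here $\tau\omega\to+\infty$ by (\ref{tw}). From Lemma \ref{path}, (\ref{track}) and (\ref{e12}) we get $Z^2\le C(1+W)$. Dividing (\ref{Vineq}) by $\epsilon\omega$, we obtain
\[
W'\le-\Big(2\chi\omega-\frac C\tau\Big)W+\frac{C(1+W)}{\omega\tau^2}\le-\chi\omega W+\frac{C\omega}{\tau^2\omega^2}.
\]
Lemma \ref{comp} with $\varphi=(\tau\omega)^{-2}$ gives (\ref{Vrate}).

\textbf{Case II}: $p=P$. Here $\tau\omega\to c/P$, and $z\to z^*$ by Proposition \ref{P1}. We have $K\bar\lambda'+\bar\lambda=\lambda$ and $K\hat x'+(1+K\pi)\hat x=x$, where $K\pi\to0$. Lemma \ref{comp}, applied to $\|\bar\lambda-\lambda^*\|$ and $\|\hat x-x^*\|$, shows that $\bar\lambda\to\lambda^*$ and $\hat x\to x^*$.

Take $z^\circ=z^*$ for the moment, so that $Z\to0$ and $S\to0$. By (\ref{Vineq}), the function $F=\tau^2(\cV+\epsilon'S)$ satisfies
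\[
F'+\Big(2\chi\omega-\frac2\tau\Big)F\le C\epsilon Z^2+\tau^2(\epsilon''+2\chi\omega\epsilon')S=o(1/\tau).
\]
(A similar correction of the energy appears in the proof of \cite[Theorem 2.2]{LX2}.) Since $\chi c>P$, Lemma \ref{comp} gives $\limsup F\le0$. As $\tau^2\epsilon'S\to0$, we conclude that $\cV=o(\tau^{-2})$. Returning to $z^\circ=0$ changes $y$, $j$ and $h$ by $\mathcal O(1/\tau)$. Their weights in $\cV$ are $\mathcal O(\epsilon K)=o(1)$, so $\cV=o(\tau^{-2})$ still holds.
\end{proof}

The next proposition passes from averaged to pointwise quantities. This is where $\gamma>0$ is needed.

\begin{proposition}\label{P4}
Suppose that (\ref{R}) holds, and let $\tilde r=r-\epsilon\lambda$. Then
\begin{equation}\label{point}
\|x'\|^2+\frac{\nu^2}{M^2}\|g\|^2+\frac\nu M\,\frac{\|\tilde r\|^2}{1+\epsilon K}=\mathcal O\Big(\frac{1+\epsilon K}{\tau^2}\Big),
\end{equation}
with $o$ in place of $\mathcal O$ if $p=P$.
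\end{proposition}

\begin{proof}
By Proposition \ref{P3}, $x$ is bounded and $r=\mathcal O(\epsilon)$. Define
\[
J=\frac{\kappa\|\tilde r\|^2}{2(1+\kappa\epsilon H)},\qquad Y=\frac{\|x'\|^2}{2}-\frac{\|w\|^2}{2M^2}+\frac\nu MJ,\qquad U=\|x'\|^2+\frac\nu K\|g\|^2+\frac{\|w\|^2}{K^2}+J .
\]
We have $ax'=\phi-G$, $g=\psi+G$, $\|w\|^2\le CK^2\cV$ and $\tilde r=(1-\kappa\epsilon H)R+\epsilon Hh$. Therefore
\begin{equation}\label{U}
|Y|\le CU\le C(K\Delta+\cV).
\end{equation}
From $\kappa\tilde r=\lambda'-\kappa Hr'$ and $\tilde r'=r'-\epsilon\lambda'-\pi(r-\tilde r)$ we get
\[
\kappa\ip{\tilde r}{\tilde r'}=(1+\kappa\epsilon H)\ip{\lambda'}{r'}-\epsilon\|\lambda'\|^2-\kappa H\|r'\|^2-\kappa\pi\ip{\tilde r}{r-\tilde r}.
\]
The last term is at most $C\|\tilde r\|^2/K+CK\epsilon^2/\tau^2$. Thus
\[
J'\le\ip{\lambda'}{r'}+CJ/K+C\epsilon/\tau^2 .
\]
Monotonicity of $\nabla f$ gives $\ip{(\nabla f(x))'}{x'}\ge0$, and so
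\[
\ip{g'}{x'}\ge\ip{\lambda'}{r'}+\epsilon\|x'\|^2+\epsilon'\ip{x}{x'}\ge\ip{\lambda'}{r'}-C\epsilon/\tau^2 .
\]
Finally, $Mx'=w-\nu g$ and $w'=-ax'-g$ yield
\[
\tfrac12\big(\|Mx'\|^2-\|w\|^2\big)'=\nu\|g\|^2+(a\nu-\nu'M)\ip{g}{x'}-M\nu\ip{g'}{x'},
\]
where $a\nu-\nu'M=\mathcal O(\nu)$. When we combine the last three displays, the terms $\ip{\lambda'}{r'}$ cancel, and we obtain $Y'\le CU/K+C\epsilon/\tau^2$. By (\ref{U}) and (\ref{Vineq}), for a sufficiently large constant $B_1$,
\[
(Y+B_1\cV)'+\frac1K(Y+B_1\cV)\le\frac CK\Big(\cV+\frac{\epsilon K}{\tau^2}\Big).
\]
Let $\varphi=(1+\epsilon K)/\tau^2$. By Proposition \ref{P3}, the expression in parentheses on the right is $\mathcal O(\varphi)$, and it is $o(\varphi)$ if $p=P$. By Lemma \ref{comp}, the same holds for the positive part of $Y$. This proves (\ref{point}), because $\frac12\|x'\|^2+\frac\nu MJ\le Y+C\cV$ and $\nu g=w-Mx'$.
\end{proof}

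We can now prove the main result.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $0<p\le1+q+s$. Let $(x,\lambda)$ be a global solution of (\ref{dyn}), and let $(x^*,\lambda^*)=\mathrm{Proj}_\Omega0$. Then the following hold as $t\to+\infty$.
\begin{enumerate}
\item[{\rm(i)}] $\|x(t)-x^*\|\to0$.
\item[{\rm(ii)}] $\|\lambda(t)-\lambda^*\|\to0$, provided that $A$ has closed range or that
\begin{equation}\label{mass}
m(t)^3\,t^{4q+s-\max\{p,q\}-2}\to0 .
\end{equation}
\item[{\rm(iii)}] If $p<1+q+s$ and $\varrho(t)=t^{p-1-q-s}+m(t)t^{q-1}$, then
\[
\|x(t)-x_t\|+\Big\|\frac{t^p}{c}(Ax(t)-b)-\lambda_t\Big\|=\mathcal O(\varrho(t)),
\]
\[
\|\lambda(t)-\lambda_t\|^2=\mathcal O\big(\varrho(t)^2+m(t)^3t^{4q+s-\max\{p,q\}-2}\big).
\]
\item[{\rm(iv)}] If (\ref{R}) holds, then
\[
\left\{\begin{aligned}
&\cL(x(t),\lambda^*)-\cL(x^*,\lambda^*)=o(t^{-p}),\\
&t^p\big(f(x(t))-f(x^*)\big)\to-c\|\lambda^*\|^2,\\
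&t^p\big(Ax(t)-b\big)\to c\lambda^*\quad\mbox{strongly}.
\end{aligned}\right.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $p=P$, items (i) and (ii) are contained in Proposition \ref{P1}. Under (\ref{R}), Proposition \ref{P3} and Lemma \ref{path} give
\[
x\to x^*,\qquad\bar\lambda\to\lambda^*,\qquad r/\epsilon\to\lambda^*,\qquad D=o(\epsilon),\qquad\xi+A^*\bar\lambda=\mathcal O(\epsilon).
\]
This proves (i) and the last claim of (iv). By (\ref{sub}) with $v=x^*$, and since $r=A(x-x^*)$, the gap $\Phi=\cL(x,\lambda^*)-\cL(z^*)$ satisfies
\[
0\le\Phi\le D+\ip{\xi+A^*\bar\lambda}{x-x^*}+\ip{\lambda^*-\bar\lambda}{r}=o(\epsilon).
\]
As $f(x)-f(x^*)=\Phi-\ip{\lambda^*}{r}$, item (iv) follows.

From now on let $p<P$. The first estimate in (iii) follows from (\ref{track}), (\ref{Vrate}) and (\ref{tw}). For the second, suppose first that $p\ge q$. Then
\[
\|\lambda-\lambda_t\|^2\le2\|\bar\lambda-\lambda_t\|^2+2\kappa^2H^2\|R\|^2\le C\Big(\varrho^2+\frac{\epsilon K^3}{\tau^2}\Big),\qquad\frac{\epsilon K^3}{\tau^2}\asymp m^3t^{4q+s-p-2}.
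\]
If $p<q$, then $\epsilon K\ge\epsilon\nu/C\to+\infty$. Writing $\lambda=(r-\tilde r)/\epsilon$ and using (\ref{point}), we get
\[
\|\lambda-\lambda_t\|^2\le C\Big(\varrho^2+\frac{K^3}{\nu\tau^2}\Big),\qquad\frac{K^3}{\nu\tau^2}\asymp m^3t^{3q+s-2}.
\]
This proves (iii), and also (ii) under (\ref{mass}).

It remains to prove (ii) when $A$ has closed range. By minimality of the norm, $\lambda^*\perp\ker A^*$. Since $r$ and $r'$ lie in the range of $A$, the component $\lambda_0$ of $\lambda$ in $\ker A^*$ solves $\lambda_0'=-\kappa\epsilon\lambda_0$. It tends to $0$ because $\int^{+\infty}\epsilon\,d\tau=+\infty$. As $A^*$ is bounded below on $(\ker A^*)^\perp$, it suffices to show that $A^*(\lambda-\lambda^*)\to0$.

Let $\Pi$ be the orthogonal projection onto the closed subspace $\operatorname{ran}A^*$, and let $c_3>0$ satisfy $\|Ae\|^2\ge c_3\|e\|^2$ on this subspace. Put
\[
v=\Pi w/\nu,\qquad e=v-A^*(\lambda-\lambda^*)\in\operatorname{ran}A^* .
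\]
By (i) and the continuity of $\nabla f$, we have $\Pi g=v-e+o(1)$, and hence $M\Pi x'=\nu(e+o(1))$. Also $x'\to0$ by (\ref{point}), $\nu'\to0$ and $\nu\to+\infty$. Since $r'=A\Pi x'$, system (\ref{sys}) gives
\[
\nu v'=-v+e+o(1+\|v\|),\qquad\frac{e'}{\nu}=-\frac{\kappa H}{M}A^*Ae+o(1+\|v\|+\|e\|),
\]
where $1\le\kappa H/M\le C$.

Let $F=\max\{\|v\|,2\|e\|\}$ and fix $\eta>0$. Consider a large $\tau$ at which $F$ is differentiable and $F\ge\eta$. If $F=\|v\|$ there, then $\nu F'\le-F/2+o(F)$. If $F=2\|e\|$, then $F'/\nu\le-c_3F+o(F)$. In both cases $F'\le-\eta/(4\nu)$. Since $\int^{+\infty}d\tau/\nu=+\infty$, it follows that $\limsup F\le\eta$. Thus $v\to0$ and $e\to0$, so $A^*(\lambda-\lambda^*)\to0$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] Theorem \ref{T1} contains \cite[Theorem 3.1]{SGHG}. Indeed, (\ref{old}) implies Assumption \ref{A1}, (\ref{R}) and (\ref{mass}). Moreover, the bound for $\|z(t)-z_t\|^2$ given by item (iii) is $\mathcal O(t^{-q}\mathcal R(t))$, with $\mathcal R$ as in (\ref{oldrate}). So it is strictly better also in the range (\ref{old}).
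\item[(ii)] Condition (\ref{mass}) holds for every admissible $p$ if $3q+s<2$, if $m(t)\le k_1t^{-q}$ and $s<2$, or if $m(t)\asymp t^{-q-s}$. It holds for every admissible mass if $p>4q+s-2$, and in particular at $p=1+q+s$.
\item[(iii)] If $\lambda^*\ne0$, then $t^{-p}$ is the exact order of the feasibility violation and of the objective residual along every trajectory. No admissible mass changes their leading terms.
\end{enumerate}
\end{remark}

The mass does enter the estimate of the stationarity residual.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A2} and condition (\ref{R}) hold. Let $(x,\lambda)$ be a global solution of (\ref{dyn}), and let $\Theta(t)=(1+m(t)t^{2q+s-p})^{1/2}$. Then
\[
\|\dot x(t)\|=\mathcal O\Big(\frac{\Theta(t)}{t}\Big),\qquad
\Big\|\nabla f(x(t))+A^*\lambda(t)+\frac{c}{t^p}x(t)\Big\|=\mathcal O\Big(\frac{m(t)\Theta(t)}{t}\Big),
\]
with $o$ in place of $\mathcal O$ if $p=1+q+s$. Furthermore,
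\[
t^p\big(\nabla f(x(t))+A^*\lambda(t)\big)\to-cx^*\quad\mbox{strongly}
\]
in each of the following cases:
\begin{enumerate}
\item[{\rm(i)}] $m(t)\Theta(t)=o(t^{1-p})$, which is true under (\ref{old});
\item[{\rm(ii)}] $m(t)\asymp t^{-q-s}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The estimates follow from (\ref{point}), because $\dot x=\beta x'$, $\beta/\tau\asymp1/t$, $M/(\nu\tau)\asymp m/t$ and $1+\epsilon K\asymp\Theta^2$. Since $x\to x^*$, the stated limit holds whenever $g=o(t^{-p})$. This is immediate in case (i). Under (\ref{old}) we have $m\Theta t^{p-1}=\mathcal O(t^{p-1}+t^{(2q+s+p-2)/2})\to0$. In case (ii) with $p<P$ we have $m\Theta t^{p-1}=\mathcal O(t^{p-P}+t^{(p+q)/2-P})\to0$. In case (ii) with $p=P$ we have $\Theta\to1$, and so $g=o(m/t)=o(t^{-P})$.
\end{proof}

\section{Examples on sharpness}

Assumptions \ref{A1} and \ref{A2} remain in force. The first example shows that the range of $p$ in Theorem \ref{T1} cannot be enlarged.

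\begin{example}\label{E1}
Let $p>1+q+s$, and take any problem (\ref{prob}) with Lipschitz continuous $\nabla f$. We claim that for every $\zeta\in\Omega$ and $\eta>0$, some global solution of (\ref{dyn}) satisfies $\|z(t)-\zeta\|\le\eta$ for all large $t$. Consequently, if (\ref{prob}) has more than one solution, some primal trajectory does not converge to $x^*$, even weakly.

For $\zeta\in\Omega$ and large $\tau$, the first line of the right side of (\ref{Eineq}) is nonpositive and $(\epsilon H)'\le\epsilon$. Also $-\ip{z}{z-\zeta}\le(\|\zeta\|^2-\|z\|^2)/2$. Therefore
\[
\cE_\zeta'\le2|a'|\cE_\zeta+\frac\epsilon2\|\zeta\|^2
\]
after a time that does not depend on the solution. Both $|a'|$ and $\epsilon\asymp\tau^{-p/P}$ are integrable in $\tau$. For large $T$, take the global solution with $z=\zeta$ and $w=0$ at $\tau=T$. Gronwall's inequality gives
\[
\sup_{\tau\ge T}\|z-\zeta\|^2\le C\|\zeta\|^2\Big((\epsilon H)(T)+\int_T^{+\infty}\epsilon\,d\tau\Big),
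\]
with $C$ independent of $T$. The right side tends to $0$ as $T\to+\infty$, which proves the claim.
\end{example}

The second example shows that the factor $m(t)/t$ in Theorem \ref{T2} cannot be improved.

\begin{example}\label{E2}
Let $0<p\le1+q+s$, and let $\eta$ be any positive function with $\eta(t)\to0$. Take $\mathcal X=\ell^2$, $\mathcal Y=\mathbb R$, $A=0$ and $b=0$. We construct a convex $\mathcal C^1$ function $f$ that has a minimizer, and a global solution with $\lambda\equiv0$, such that
\begin{equation}\label{lower}
\limsup_{t\to+\infty}\frac{t\,\|\nabla f(x(t))+ct^{-p}x(t)\|}{\eta(t)\,m(t)}=+\infty .
\end{equation}
Each coordinate will move on a linear slope until it meets a steep wall.

\emph{The free motion.} Let $X$ be a global solution of the scalar primal equation for the objective $v\mapsto-v$, so that $g=-1+\epsilon X$. Let $d$ be the maximum of $|X|$ over $[t_0,t]$, and let $c_0=p/(2P)\le1/2$. Suppose that $d=\mathcal O(\tau^{c_0})$. Then $g\to-1$ and $(w+aX)'=-g+a'X\to1$. This gives $MX'=w-\nu g\sim\tau$, and so $X'\to+\infty$, a contradiction.

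Hence $d\to+\infty$, and there are arbitrarily large $\tau$ at which $d'$ exists and exceeds $c_0d/\tau$. At such a time $|X|=d$ and $|X|'=d'$. Choose such times $\tau_i\to+\infty$, $i\ge1$, with $d_i:=d(\tau_i)\ge1$ and $\eta\le4^{-i}$ for $\tau\ge\tau_i$. With $M$ and $\nu$ evaluated at $\tau_i$, put
\[
J_i=\frac{c_0Md_i}{2\nu\tau_i}\le\frac{M}{2\nu}|X'(\tau_i)| .
\]

\emph{The walls.} For a width $l_i\in(0,1]$, define a convex function $\varphi_i$ by $\varphi_i(0)=0$ and
\[
\varphi_i'(v)=-1+(J_i+2)\operatorname{sgn}(v)\min\big\{1,(|v|-d_i)_+/l_i\big\}.
\]
This derivative is Lipschitz continuous, is bounded by $J_i+3$, and vanishes at a point of $(d_i,d_i+1)$. Let $X_i$ be the scalar solution for $\varphi_i$ with the same initial data as $X$, and let $g_i$, $w_i$ be the associated functions. Then $X_i=X$ up to the time $\tau_i$. We claim that $l_i$ can be chosen so that
\begin{equation}\label{spike}
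\max_{[\tau_i,\tau_i+1]}|g_i|\ge J_i/2 .
\end{equation}

Suppose that $|g_i-g_i(\tau_i)|\le J_i$ on $[\tau_i,\tau_i+\varsigma]$, where $0<\varsigma\le1$. The equations $X_i'=(w_i-\nu g_i)/M$ and $w_i'=-aX_i'-g_i$ then show that, on this interval,
\[
w_i=w_i(\tau_i)+\mathcal O(\varsigma),\qquad|X_i'-X'(\tau_i)|\le\tfrac12|X'(\tau_i)|+\mathcal O(\varsigma),
\]
with constants independent of $l_i$. Fix $\varsigma$ so small that these bounds force $|X_i|'\ge|X'(\tau_i)|/4$ and force $\epsilon X_i$ to vary by less than $1$. Now take $l_i=\min\{1,\varsigma|X'(\tau_i)|/4\}$. Then $X_i$ crosses the whole wall, so $\varphi_i'(X_i)$ changes by $J_i+2$ and $g_i$ changes by more than $J_i+1$. This contradiction proves (\ref{spike}).

\emph{The objective.} Let $\delta_i=2^{-i}/d_i$ and
\[
f(x)=\sum_{i\ge1}\delta_i^2\varphi_i(x_i/\delta_i),\qquad x=(x_i)\in\ell^2 .
\]
Since $M/(\nu\tau)\asymp m/t$ is bounded, the $i$th partial derivative of $f$ is bounded by $\delta_i(J_i+3)\le C2^{-i}$. By dominated convergence, $f$ is a convex $\mathcal C^1$ function on $\ell^2$. It has a minimizer, whose $i$th coordinate lies in $(0,2^{1-i})$.

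The curve $x(t)=(\delta_iX_i(t))_{i\ge1}$ solves the primal equation in each coordinate. On a compact time interval, all but finitely many $X_i$ coincide with $X$, so $(x,0)$ is a global solution. By (\ref{spike}), at some point of $[\tau_i,\tau_i+1]$ we have
\[
\|g\|\ge\frac{\delta_iJ_i}{2}\ge\frac{2^{-i}}{C}\,\frac{m(t)}{t},
\]
while $\eta\le4^{-i}$ there. This proves (\ref{lower}).
\end{example}

\begin{corollary}
Let $m(t)=t^{-\mu}$ with $0\le\mu\le q+s$. Suppose that (\ref{R}) holds and that $p\ge2q+s-\mu$. Then $\|\nabla f(x(t))+A^*\lambda(t)\|=\mathcal O(t^{-p})$ holds for all problems (\ref{prob}) with $\Omega\neq\emptyset$ and all global solutions of (\ref{dyn}) if and only if $\mu\ge p-1$.
\end{corollary}

\begin{proof}
Here $\Theta$ is bounded, and $x$ is bounded by Theorem \ref{T1}. If $\mu\ge p-1$, apply Theorem \ref{T2}. Otherwise, apply Example \ref{E2} with $\eta(t)=t^{1+\mu-p}$.
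\end{proof}

\section{Conclusion}

System (\ref{dyn}) is guaranteed to select the minimal norm solution of (\ref{prob}) exactly when $p\le1+q+s$. Under (\ref{R}), the feasibility violation and the objective residual are $\mathcal O(t^{-p})$, with leading terms that do not involve the mass. The mass matters for the stationarity residual. At the best exponent $p=1+q+s$, the only admissible power $m(t)=t^{-\mu}$ that guarantees the same order for this residual is the lightest one, $\mu=q+s$.

Three points are not decided here. We have not proved convergence of the multiplier when the range of $A$ is not closed and (\ref{mass}) fails, although $t^p(Ax(t)-b)/c$ still converges to $\lambda^*$ in that case. We have not shown that the factor $\Theta$ in Theorem \ref{T2} is needed when it is unbounded. Finally, we do not claim that the lower bound on $c$ in (\ref{R}) is the smallest possible.

\end{document}
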